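# Distributionally robust linear control under non-Gaussian i.i.d. noise: from products of poles to sublogarithmic controller order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust infinite-horizon control computes a linear output-feedback controller from noise samples, subject to conditional value-at-risk constraints and a finite impulse response (FIR) truncation. We ask which controller it approaches as the data and the truncation length grow. We treat centered, light-tailed i.i.d. noise with a polynomially decaying characteristic function, strictly feasible constraints, and Wasserstein balls with unrestricted support. We prove that the limiting closed loop is meromorphic away from the origin, where all its poles are products of eigenvalues of one finite-dimensional linear-quadratic regulator. It is rational for Gaussian noise. On a two-state plant, every non-Gaussian law in our class with independent unit-variance coordinates produces infinitely many poles for some cost and constraint. Nevertheless, controllers of order $o(\log(1/\eta))$ are feasible and $\eta$-optimal, whereas FIR maps need length $\Theta(\log(1/\eta))$ whenever a nonzero pole is present. Under a regularity condition, order $O((\log(1/\eta))^{\nu/(\nu+1)})$ suffices, where $\nu$ counts the regulator's nonzero modes. Examples show that this exponent is sharp for every $\nu$.

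## I. Introduction

The expected quadratic cost of a linear controller depends on two moments of the noise. A constraint on the conditional value-at-risk (CVaR) depends on its whole distribution. Skewness and multimodality should therefore affect the best linear controller, but classical theory does not say how.

The distributionally robust infinite-horizon controller (DRInC) of Brouillon, Martin, Lygeros, Dörfler, and Ferrari-Trecate [1] makes this question concrete. It minimizes a worst-case steady-state cost under worst-case CVaR constraints, over a Wasserstein ball around an empirical distribution. The closed loop is restricted to be FIR, a choice motivated in [1] by the exponentially small truncation error known for LQR [2]. The object being truncated is not identified.

Existing structural results concern problems that depend on finitely many moments or on a power spectrum. Steady-state chance and CVaR constraints lead to finite-dimensional designs under Gaussian or moment descriptions of the noise [3], [4]. The same holds for predictive-variance constraints [5] and for several unconstrained problems with Gaussian nominal laws [6], [7]. Irrational controllers arise in [8], through a square root in the worst-case spectrum, when the transport budget grows with the horizon. To our knowledge, the optimal linear controller under steady-state CVaR constraints has not been described for non-Gaussian nominal laws.

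We describe it for the i.i.d. noise specified below. First, we show that the optimal impulse response asymptotically obeys a nonlinear recursion whose coefficients involve the cumulants of the noise. Its nonzero poles are consequently products of finitely many base poles. When the noise covariance is isotropic, the base poles belong to an LQG loop with the nominal Kalman filter. Second, we use this structure to prove that the suboptimality of order-$r$ controllers decays faster than every exponential, and at least as fast as $\exp(-cr^{1+1/\nu})$ in regular problems. FIR truncation cannot achieve either rate when a nonzero pole is present. Third, we construct problems in which all the products occur and the exponent $1+1/\nu$ is exact.

## II. Problem Statement

### A. Plant and noise model

Consider the controllable and observable plant

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

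with $n$ states, $m$ inputs, and $p$ outputs. Write $\xi_t=(w_t,v_t)$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $\ell_2$ norm of a sequence, and $\sigma$ for the forward shift. The positive constants $c$ and $M$ may change between lines. They depend on the problem data, but not on lags, polynomial degrees, controller orders, or samples.

**Assumption 1.** The $\xi_t$ are i.i.d. with mean zero and covariance $\Sigma\succ0$, and $\mathbb E e^{c|\xi_t|}<\infty$. Their characteristic function satisfies $|\psi(a)|\le M|a|^{-\beta}$ for some $\beta>0$.

After centering, this covers finite mixtures of nondegenerate Gaussians. It also covers independent coordinates with the beta or truncated bimodal laws used in [1].

### B. Cost, constraints, and controller order

In steady state, a linear controller gives $(x_t,u_t)=\sum_{k\ge0}\Phi_k\xi_{t-k}$. We index the noise by its lag and write this as $\Phi\xi=\sum_k\Phi_k\xi_k$. The transfer matrix is $\Phi(z)=\sum_k\Phi_kz^{-k}$.

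Fix $D\succ0$, $\epsilon\ge0$, $\gamma\in(0,1)$, and vectors $G_1,\dots,G_J$. With $\mathrm{CVaR}_\gamma(S)=\inf_\tau\{\tau+\gamma^{-1}\mathbb E(S-\tau)_+\}$, set

$$\mathcal R(\Phi)=\sup_\delta\mathbb E|D^{1/2}\Phi(\xi+\delta)|^2,\qquad \mathcal C_j(\Phi)=\sup_\delta\mathrm{CVaR}_\gamma\big(G_j^\top\Phi(\xi+\delta)\big). \tag{2}$$

The suprema range over random sequences $\delta$, arbitrarily coupled with $\xi$, such that $\mathbb E\|\delta\|^2\le\epsilon$. We study

$$\mathcal R^\star=\min\{\mathcal R(\Phi):\ \Phi\in\ell_2\text{ achievable},\ \mathcal C_j(\Phi)\le g_j\text{ for all }j\}, \tag{3}$$

where achievability is defined in Section III-A.

**Assumption 2.** Some achievable $\Phi\in\ell_2$ satisfies every inequality in (3) strictly.

Let $\Delta(r)$ be the infimum of $\mathcal R(\Phi)-\mathcal R^\star$ over feasible maps produced by stabilizing linear controllers with at most $r$ states. Let $\Delta_{\rm FIR}(T)$ be the same infimum over feasible maps with $\Phi_k=0$ for $k>T$.

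### C. Relation to the sample-based design

Restrict (3) to FIR maps of length $T+1$, and replace the law of $(\xi_0,\dots,\xi_T)$ by the empirical law of $N$ samples. The result is the DRInC problem [1, (12)–(13)] with unrestricted support. As in that problem, the constraints are imposed individually and $\epsilon$ is the budget for the whole window. Corollary 7 shows that its solutions approach the solution of (3).

## III. Background

### A. System-level synthesis as a control problem

Split $\Phi_k$ into $s_k=(\Phi_k^{xw},\Phi_k^{xv},\Phi_k^{uw})$ and $L_k=\Phi_k^{uv}$. The map $\Phi$ is achievable [9], [1] if $s_0=0$, $s_1=(I,BL_0,L_0C)$, and, for $k\ge1$,

$$[I\ \ 0]\Phi_{k+1}=[A\ \ B]\Phi_k,\qquad \Phi_{k+1}\begin{bmatrix}I\\0\end{bmatrix}=\Phi_k\begin{bmatrix}A\\C\end{bmatrix}. \tag{4}$$

A stable rational achievable map is realized by the stabilizing controller $\Phi^{uv}-\Phi^{uw}(\Phi^{xw})^{-1}\Phi^{xv}$. Its order is at most four times the McMillan degree of $\Phi$.

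As in [10], we read (4) as a deterministic system

$$s_{k+1}=\mathcal As_k+\mathcal BL_k \tag{5}$$

on the subspace $\mathcal S$ where $A\Phi^{xw}+B\Phi^{uw}=\Phi^{xw}A+\Phi^{xv}C$.

**Lemma 1.** *The subspace $\mathcal S$ is invariant and has dimension $n(m+p)$. A linear feedback drives (5) to zero in $2n$ steps. For the stage cost $\operatorname{tr}(\Phi_k^\top W\Phi_k\Sigma)$ with $W\succ0$, the optimal closed-loop matrix of (5) is annihilated by*
$$\det(zI-A-BK)\,\det(zI-A-HC),$$
*where $K$ is the LQR gain for $W$ and $H$ is the Kalman predictor gain for $\Sigma$.*

*Proof.* See Appendix A. ∎

### B. Duality for the cost and the constraints

The next formulas are versions of standard Wasserstein duality [11] and CVaR sensitivity [12]. Put
$$X=\sum_k\Phi_k\Phi_k^\top,\quad Y=\sum_k\Phi_k\Sigma\Phi_k^\top,\quad D_\lambda=(D^{-1}-X/\lambda)^{-1},$$
and let $\phi_k^j=\Phi_k^\top G_j$ and $S_j=G_j^\top\Phi\xi$.

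**Proposition 2.** *For $\Phi\ne0$ and $\epsilon>0$, a unique $\lambda>\lambda_{\max}(DX)$ satisfies $\operatorname{tr}(D_\lambda XD_\lambda Y)=\epsilon\lambda^2$. For $\epsilon=0$, read $\lambda=\infty$. The gradients at lag $k$ are*

$$\begin{aligned}\nabla_k\mathcal R&=2D_\lambda\Phi_k\Sigma+2\lambda^{-1}D_\lambda YD_\lambda\Phi_k,\\ \nabla_k\mathcal C_j&=G_j\Big(\gamma^{-1}\mathbb E[\xi_k1_{\{S_j>\tau_j\}}]+\sqrt{\epsilon/\gamma}\,\phi_k^j/\|\phi^j\|\Big)^{\!\top},\end{aligned} \tag{6}$$

*where the second formula assumes $\phi^j\ne0$ and $\mathbb P(S_j>\tau_j)=\gamma$. The functions $\sqrt{\mathcal R}$ and $\mathcal C_j$ are convex and Lipschitz on $\ell_2$, and $\mathcal R$ is strongly convex.*

*Proof.* See Appendix B. ∎

Thus (3) has a unique solution $\Phi^\star$. By Assumption 2 it has multipliers $\mu_j\ge0$, which we fix. The Lagrangian $\mathcal L=\mathcal R+\sum_j\mu_j(\mathcal C_j-g_j)$ satisfies

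$$\mathcal L(\Phi)\ge\mathcal R^\star+c\|\Phi-\Phi^\star\|^2\quad\text{for all achievable }\Phi. \tag{7}$$

Since the noise is centered, $\mathcal C_j\ge0$, and so $g_j>0$. Hence $\phi^j\ne0$ at the optimum whenever $\mu_j>0$.

## IV. Main Results

### A. A cumulant expansion for the CVaR gradient

Only the tail expectation in (6) depends on more than second moments. Let $\kappa_q(a)$ be the homogeneous term of degree $q$ in the Taylor series of $\nabla_a\log\mathbb Ee^{a^\top\xi_0}$. It contains the cumulants of order $q+1$, and $\kappa_1(a)=\Sigma a$. We adapt the classical cumulant expansion [13] to an indicator function, using the other lags to supply smoothness.

**Lemma 3.** *Let Assumption 1 hold, and let $\phi\in\ell_2$, $\ell\ge1$, and $a_\ell\in(0,1]$. Suppose that $|\phi_k|\ge a_\ell$ for at least $1+(\ell+2)/\beta$ lags. Then $S=\sum_k\phi_k^\top\xi_k$ has a $C^\ell$ density $f$. For any $\tau$, put $P_q=(-1)^{q-1}f^{(q-1)}(\tau)\kappa_q$. For all $k$, all $q\le\ell$, and all complex $a$,*

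$$|P_q(a)|\le(b|a|)^q,\qquad\Big|\mathbb E[\xi_k1_{\{S>\tau\}}]-\sum_{q=1}^\ell P_q(\phi_k)\Big|\le(b|\phi_k|)^{\ell+1}, \tag{8}$$

*where $b=M/a_\ell$ and $M$ depends only on the noise law. If $|\psi(a)|\le Me^{-c|a|^\beta}$, one may take $b=(M_\phi\ell)^{1/\beta}$. For Gaussian noise, the tail expectation equals $P_1(\phi_k)$.*

*Proof.* See Appendix C. ∎

We now evaluate all quantities at $\Phi^\star$. Let $\mathcal J=\{j:\mu_j>0\}$, and let $\mathcal J_\infty$ contain those $j\in\mathcal J$ for which $\phi^j$ is not FIR. For $j\in\mathcal J_\infty$, let $f_j$ be the density of $S_j$. Define the positive definite operator $\mathcal W\Phi_k=W_1\Phi_k\Sigma+W_2\Phi_k$ by

$$W_1=D_\lambda+\sum_{j\in\mathcal J_\infty}\frac{\mu_jf_j(\tau_j)}{2\gamma}G_jG_j^\top,\qquad W_2=\frac{D_\lambda YD_\lambda}{\lambda}+\sum_{j\in\mathcal J}\frac{\mu_j\sqrt{\epsilon/\gamma}}{2\|\phi^j\|}G_jG_j^\top. \tag{9}$$

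Write

$$\tfrac12\nabla_k\mathcal L=\mathcal W\Phi_k^\star+e_k. \tag{10}$$

By independence, constraints with FIR responses contribute nothing beyond some lag $k_0$. Lemma 3 therefore gives real homogeneous polynomials $F_q$ and constants $b_\ell\ge1$ such that

$$|F_q(V)|\le(b_\ell|V|)^q,\qquad\Big|e_k-\sum_{q=2}^\ell F_q(\Phi_k^\star)\Big|\le(b_\ell|\Phi_k^\star|)^{\ell+1} \tag{11}$$

for complex $V$, $2\le q\le\ell$, and $k\ge k_0$. Here $b_\ell$ is a fixed multiple of the largest $b$ that Lemma 3 provides for $j\in\mathcal J_\infty$, or $1$ if that set is empty.

### B. Poles of the optimal closed loop

Let $\mathcal K$ be the LQR gain of (5) for the stage cost $\langle\mathcal W\Phi_k,\Phi_k\rangle$, and put $\mathcal A_\star=\mathcal A+\mathcal B\mathcal K$. We call the nonzero eigenvalues of $\mathcal A_\star$ the *base poles*. Let $\Lambda$ be the set of their finite nonempty products, with repetitions allowed.

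Let $\nu$ be the number of nonzero roots of the minimal polynomial of $\mathcal A_\star$, counted with multiplicity, or $1$ if there are none. Thus $\nu\le n(m+p)$. Fix $\theta<1$ larger than the spectral radius of $\mathcal A_\star$.

**Lemma 4.** *Under Assumptions 1 and 2, $|\Phi_k^\star|\le M\theta^k$. For every $\ell\ge2$, there is a real monic polynomial $\chi_\ell$, of degree at most $M\ell^\nu$ and with roots in $\Lambda\cup\{0\}$, with the following property. Whenever $Mb_\ell^2\theta^k\le1$, some real trajectory $(Z_i)_{i\ge0}$ of (5) starts from $s_k^\star$ and satisfies*

$$\chi_\ell(\sigma)Z=0,\qquad|\Phi^\star_{k+i}-Z_i|\le\theta^i(Mb_\ell^2\theta^k)^{\ell+1}. \tag{12}$$

*Proof.* See Appendix D. ∎

**Theorem 5.** *Under Assumptions 1 and 2, $\Phi^\star(z)$ extends meromorphically to $\mathbb C\setminus\{0\}$, and all its poles there belong to $\Lambda$. If $\epsilon=0$ or $\Sigma$ is a multiple of the identity, then $\nu\le2n$ and the base poles are poles of an LQG loop with the nominal Kalman filter. If the noise is Gaussian, $\Phi^\star$ is rational.*

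*Proof.* Let $\chi$ be a monic multiple of $\chi_\ell$ with roots in the unit disc. The absolute values of its coefficients sum to at most $2^{\deg\chi}$. Whenever (12) applies, we obtain

$$|(\chi(\sigma)\Phi^\star)_k|\le2^{\deg\chi}(Mb_\ell^2\theta^k)^{\ell+1}. \tag{13}$$

The matrix on the left is the coefficient of $z^{-k}$ in $\chi(z)\Phi^\star(z)$. Hence $\chi_\ell(z)\Phi^\star(z)$ is holomorphic for $|z|>\theta^{\ell+1}$. Letting $\ell\to\infty$ proves the first claim.

If $\epsilon=0$ or $\Sigma$ is isotropic, then $\mathcal W\Phi_k=W\Phi_k\Sigma$ for some $W\succ0$, and Lemma 1 applies. For Gaussian noise, $e_k=0$ for large $k$. Equation (16) in Appendix D then gives $L_k=\mathcal Ks_k$ for large $k$, so $\Phi^\star$ is rational. ∎

The residue theorem turns Theorem 5 into an expansion of the impulse response. For every $t>0$ that is not the modulus of a pole,

$$\Phi_k^\star=\sum_{\pi\in\Lambda,\ |\pi|>t}p_\pi(k)\pi^k+O(t^k), \tag{14}$$

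where the $p_\pi$ are matrix polynomials.

**Remark 1.** For bounded noise, the worst-case perturbations in Appendix B are bounded, because $\Phi^\star\in\ell_1$. Suppose the perturbed noise is confined at each lag to a polytope large enough to admit them. This can only lower the convex functions in (2), and it preserves their values at $\Phi^\star$. It therefore preserves their gradients there, and $\Phi^\star$ remains optimal.

### C. Order of near-optimal controllers

We call the problem *regular* if either of the following holds:

- $|\psi(a)|\le Me^{-c|a|^\beta}$ for some $\beta>0$, as for finite mixtures of nondegenerate Gaussians.
- Every $\phi^j$ with $j\in\mathcal J$ is FIR or has a nonzero pole.

**Theorem 6.** *Under Assumptions 1 and 2:*

1. *For large $T$, $\Delta_{\rm FIR}(T)\le M\theta^T$. If $\Phi^\star$ has a nonzero pole, then also $\Delta_{\rm FIR}(T)\ge e^{-MT}$.*
2. *$\Delta(r)^{1/r}\to0$ as $r\to\infty$.*
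3. *If the problem is regular, then $\Delta(r)\le\exp(-cr^{1+1/\nu})$ for large $r$.*

*Proof.* We begin with two observations.

First, switching to the deadbeat feedback of Lemma 1 at a large lag shows that FIR maps are dense among achievable maps. So there is a strictly feasible FIR map $\bar\Phi$. If $\tilde\Phi$ is achievable and within a small distance $\eta$ of $\Phi^\star$, then $(1-M\eta)\tilde\Phi+M\eta\bar\Phi$ is feasible and has cost $\mathcal R^\star+O(\eta)$.

Second, suppose a sequence of the form (14) has a pole $\pi\ne0$. A fixed polynomial in $\sigma$ reduces it to $(V+o(1))\pi^k$ with $V\ne0$. Hence, for large $k$, a window of fixed length starting at $k$ contains a term of norm at least $e^{-Mk}$.

The upper bound in item 1 follows by switching to deadbeat feedback at lag $T-2n$ and applying the first observation. The lower bound follows from the second observation and (7).

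Next, replace the tail of $\Phi^\star$ from lag $k$ onward by the trajectory in Lemma 4. The resulting map is achievable and has the common denominator $z^k\chi_\ell(z)$. Restoring feasibility gives a controller of order at most $M_0(k+\ell^\nu)$ with cost gap at most $(Mb_\ell^2\theta^k)^{\ell+1}$.

Take $k=\lfloor r/(2M_0)\rfloor$. For each fixed $\ell$, we get $\limsup_r\Delta(r)^{1/r}\le\theta^{(\ell+1)/(2M_0)}$, which proves item 2. In a regular problem, Lemma 3 and the second observation give $b_\ell\le e^{M\ell}$. For $\ell=\lfloor cr^{1/\nu}\rfloor$ with $c$ small, the order is at most $r$ and $Mb_\ell^2\theta^k\le\theta^{k/2}$. This proves item 3. ∎

**Corollary 7.** *Under Assumptions 1 and 2, let $\widehat\Phi$ solve the sample-based problem of Section II-C. Let $\mathsf w$ be the type-2 Wasserstein distance between the empirical and true laws of the window. If $\mathsf w+\theta^T\le c$, then $\|\widehat\Phi-\Phi^\star\|^2\le M(\mathsf w+\theta^T)$.*

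*Proof.* Couple the two laws optimally and apply the same perturbation $\delta$ to both. Then $\sqrt{\mathcal R}$ and $\mathcal C_j$ differ from their empirical versions by at most $M\mathsf w\|\Phi\|$. Mixing the FIR approximant with $\bar\Phi$ gives an empirically feasible map with empirical cost at most $\mathcal R^\star+M(\mathsf w+\theta^T)$. Since $\mathcal R(\Phi)\ge c\|\Phi\|^2$, the norm of $\widehat\Phi$ is bounded. Thus $\mathcal L(\widehat\Phi)\le\mathcal R^\star+M(\mathsf w+\theta^T)$, and (7) applies. ∎

For fixed $T$, $\mathsf w\to0$ almost surely as $N\to\infty$. Hence DRInC converges to $\Phi^\star$ when first $N$ and then $T$ tend to infinity.

## V. Analytical Examples

The pole products and the exponent in Theorem 6 already appear for a pure delay with one input constraint:

$$x^1_{t+1}=u_t+w_t^1,\quad x^i_{t+1}=x_t^{i-1}+w_t^i\ \ (2\le i\le n),\quad y_t=x_t^n+v_t,\quad G^\top(x,u)=u. \tag{15}$$

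**Theorem 8.** *Fix any $\epsilon\ge0$. Consider (15) with noise that satisfies Assumption 1 and has independent unit-variance coordinates.*

1. *Let $n=2$. For every such non-Gaussian law, there are $D,\gamma,g$ satisfying Assumption 2 for which $\Phi^\star$ has infinitely many poles. No finite-order linear controller is then optimal.*
2. *For every $n\ge1$, there are a bounded such law and $D,\gamma,g$ satisfying Assumption 2 for which the problem is regular, $\nu=n$, every element of $\Lambda$ is a pole, and*
$$\log\frac1{\Delta(r)}=\Theta\big(r^{1+1/n}\big).$$

*Proof.* Appendix E constructs the instances, and Appendix F proves both claims. ∎

Within this class of laws on the two-state plant, the optimum is therefore rational for all costs and strictly feasible constraints if and only if the noise is Gaussian. This holds even at $\epsilon=0$, so the mechanism differs from that of [8].

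## VI. Conclusion

Under Assumptions 1 and 2, the limit of DRInC is a closed loop whose nonzero poles are products of finitely many regulator poles. This permits controllers of sublogarithmic order, with a sharp exponent in regular problems. The order bounds are existence results, since $\mathcal W$ depends on the optimum. They suggest replacing the FIR basis by one built from estimated base poles and their products. Such an algorithm remains to be analyzed, as do correlated noise and support constraints that bind.

## Appendix

### A. Proof of Lemma 1

At lag $k+1$, both sides of the equation defining $\mathcal S$ equal $[A\ B]\Phi_k[A^\top\ C^\top]^\top$. This proves invariance. A linear dependence among the $n^2$ defining equations is a matrix $V$ with $A^\top V=VA^\top$ and $B^\top V=0$. Controllability forces $V=0$, so $\dim\mathcal S=n(m+p)$.

For arbitrary gains $K,H$, put $U=\Phi^{uw}-K\Phi^{xw}$ and $V=\Phi^{xv}-\Phi^{xw}H$. Under the feedback $L=K\Phi^{xv}+UH$, equation (4) gives
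$$U_{k+1}=U_k(A+HC),\quad V_{k+1}=(A+BK)V_k,\quad\Phi^{xw}_{k+1}=(A+BK)\Phi_k^{xw}+BU_k.$$
The product of the two characteristic polynomials thus annihilates every trajectory. Deadbeat gains give the $2n$-step claim.

It remains to show that this feedback is optimal for the LQG gains. Put $\tilde U=L-K\Phi^{xv}$. The columns of $\Phi_k\Sigma^{1/2}$ are trajectories of $(A,B)$. Completing the square reduces the cost, up to a function of the initial state, to $\sum_k|Q^{1/2}[U_k\ \tilde U_k]\Sigma^{1/2}|^2$ with $Q\succ0$. Since $U_{k+1}=U_kA+\tilde U_kC$, the rows of $Q^{1/2}[U_k\ \tilde U_k]$ are trajectories of $(A^\top,C^\top)$. A second completion of squares gives $\tilde U=UH$. ∎

### B. Proof of Proposition 2

The statements about $\mathcal R$ are immediate for $\epsilon=0$. For $\epsilon>0$ and $\lambda>\lambda_{\max}(DX)$,
$$\sup_{\delta\in\ell_2}\big\{|D^{1/2}(a+\Phi\delta)|^2-\lambda\|\delta\|^2\big\}=a^\top D_\lambda a,$$
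with maximizer $\delta=\Phi^\top D_\lambda a/\lambda$. For $a=\Phi\xi$, its expected squared norm is $\lambda^{-2}\operatorname{tr}(D_\lambda XD_\lambda Y)$. Diagonalizing $D^{1/2}XD^{1/2}$ and using $Y\succeq cX$ shows that this quantity decreases from $\infty$ to $0$ with negative derivative. At the $\lambda$ where it equals $\epsilon$, weak duality is tight:
$$\mathcal R=\lambda\epsilon+\operatorname{tr}(D_\lambda Y).$$
The right side is stationary in $\lambda$, so implicit differentiation gives the first formula in (6).

The worst-case noise is $\mathcal T\xi$, where $\mathcal T=I+\Phi^\top D_\lambda\Phi/\lambda\succeq I$. The quadratic form $\Psi\mapsto\mathbb E|D^{1/2}\Psi\mathcal T\xi|^2$ lies below $\mathcal R$ and touches it at $\Phi$. It dominates $\lambda_{\min}(D)\lambda_{\min}(\Sigma)\|\Psi\|^2$, which proves strong convexity.

For the constraints, use
$$\mathrm{CVaR}_\gamma(S)=\max\{\mathbb E[\chi S]:0\le\chi\le1/\gamma,\ \mathbb E\chi=1\}.$$
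If $\phi^j\ne0$, the characteristic function of $S_j$ tends to zero, so $S_j$ has no atoms. The unique maximizer is $\chi=\gamma^{-1}1_{\{S_j>\tau_j\}}$, and it is the Gateaux derivative. Since $\mathbb E\chi^2\le1/\gamma$ for every admissible $\chi$,
$$\mathcal C_j=\mathrm{CVaR}_\gamma(S_j)+\sqrt{\epsilon/\gamma}\,\|\phi^j\|,$$
with the supremum attained by $\delta=\sqrt{\epsilon/\gamma}\,1_{\{S_j>\tau_j\}}\phi^j/\|\phi^j\|$. This gives the second formula. Finally, $\sqrt{\mathcal R}$ and $\mathcal C_j$ are sublinear and bounded by $M\|\Phi\|$, hence convex and Lipschitz. ∎

### C. Proof of Lemma 3

Let $\Psi$ and $\Psi_k$ be the characteristic functions of $S$ and $S-\phi_k^\top\xi_k$. The hypothesis gives
$$|\Psi(\omega)|\le|\Psi_k(\omega)|\le\min\{1,(M/(a_\ell|\omega|))^{\ell+2}\}.$$
Hence $\int|\omega|^{q-1}|\Psi_k|\,d\omega\le(M/a_\ell)^q$ for $1\le q\le\ell+1$, and $f\in C^\ell$. Under the stronger condition on $\psi$, a single nonzero factor of $\Psi_k$ bounds this integral by $(M_\phi q)^{q/\beta}$.

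The cumulant generating function is holomorphic near zero, so $|\kappa_q(a)|\le(M|a|)^q$. This proves the first bound in (8). For real $a$, define
$$R(a)=\mathbb E[\xi_0e^{\mathrm ia^\top\xi_0}]-\psi(a)\sum_{q=1}^\ell\kappa_q(\mathrm ia).$$
Near zero, $R(a)=\psi(a)\sum_{q>\ell}\kappa_q(\mathrm ia)$. Away from zero, we bound each term in the definition separately. In both cases $|R(a)|\le(M|a|)^{\ell+1}$.

Since $\mathbb E\xi_k=0$, the continuous function $\tau\mapsto\mathbb E[\xi_k1_{\{S>\tau\}}]$ is integrable. Its Fourier transform is
$$\frac{\mathbb E[\xi_ke^{\mathrm i\omega S}]}{\mathrm i\omega}=\sum_{q=1}^\ell(\mathrm i\omega)^{q-1}\Psi(\omega)\kappa_q(\phi_k)+\frac{R(\omega\phi_k)\Psi_k(\omega)}{\mathrm i\omega}.$$
The sum inverts to $\sum_qP_q(\phi_k)$, and the last term has $L^1$ norm at most $(b|\phi_k|)^{\ell+1}$. For Gaussian noise, $R=0$ and $\kappa_q=0$ for $q\ge2$. ∎

### D. Proof of Lemma 4

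We combine the Lyapunov–Perron construction of stable manifolds with Carleman linearization [14]. We omit the star on $\Phi^\star$.

*Step 1: an equation for the tail.* For square-summable trajectories of (5), completion of squares gives
$$\sum_{i\ge k}\langle\mathcal W\Phi_i,\Phi_i\rangle=\langle\mathcal Ps_k,s_k\rangle+\sum_{i\ge k}|\mathcal Q^{1/2}(L_i-\mathcal Ks_i)|^2,\qquad\mathcal Q\succ0.$$
Consider a variation that vanishes before lag $k\ge1$, has zero state and an arbitrary input at lag $k$, and then follows $\mathcal K$. The gradient (10) is orthogonal to it. Polarizing the identity above yields

$$L_k=\mathcal Ks_k+\sum_{i\ge0}\mathcal N_ie_{k+i}, \tag{16}$$

where the linear maps $\mathcal N_i$ have norm at most $M\theta_0^i$ for some $\theta_0<\theta$. Solving (5) with this input shows that $\Phi^{[k]}=(\Phi_{k+i})_{i\ge0}$ satisfies

$$\Phi^{[k]}=\mathcal Hs_k+\mathcal Ge^{[k]}. \tag{17}$$

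Here $\mathcal Hs$ is the LQR trajectory from $s$, and the $(i,i')$ block of $\mathcal G$ has norm at most $M\theta_0^{|i-i'|}$.

*Step 2: exponential decay.* For $0\le\eta\le1$, put $\|Z\|_\eta=\sup_i|Z_i|/\max\{\theta^i,\eta\}$. One constant $M_1\ge1$ bounds $\mathcal H$ and $\mathcal G$ in all these norms. Since $\Phi_k\to0$ and $e_k=O(|\Phi_k|^2)$, we may enlarge $k_0$ so that $|e_k|\le|\Phi_k|/(2M_1)$ for $k\ge k_0$. Then (17) gives
$$\|\Phi^{[k]}\|_\eta\le2M_1|s_k|$$
for $\eta>0$, and hence for $\eta=0$. In particular, $|\Phi_k|\le M\theta^k$.

*Step 3: a holomorphic model.* Let $F=\sum_{q=2}^\ell F_q$ and $b=b_\ell$. For $|V|\le1/(2b)$, we have $|F(V)|\le2b^2|V|^2$. By Cauchy's estimate, $F$ is $1/(2M_1)$-Lipschitz on the complex ball of radius $\varrho=1/(16M_1b^2)$.

For complex $s$ with $|s|<\varrho_0=\varrho/(2M_1)$, the map $Z\mapsto\mathcal Hs+\mathcal GF(Z)$, with $F$ applied termwise, is therefore a $\frac12$-contraction of $\{\|Z\|_0\le\varrho\}$. Its fixed point $Z(s)$ is holomorphic in $s$ and real for real $s$. It is a trajectory of (5) from $s$, and $Z(s)=\mathcal Hs+O(|s|^2)$.

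Let $Z^\ell(s)$ be its Taylor polynomial of degree $\ell$. This is also a trajectory from $s$, because (5) is linear. If $k\ge k_0$ and $|s_k|\le\varrho_0/2$, then (11), (17), and Cauchy's estimate give
$$\|\Phi^{[k]}-Z(s_k)\|_0\le2M_1(2M_1b|s_k|)^{\ell+1},\qquad\|Z(s_k)-Z^\ell(s_k)\|_0\le2\varrho(|s_k|/\varrho_0)^{\ell+1}.$$
Both conditions on $k$ follow from $Mb^2\theta^k\le1$ for a large $M$. Thus $Z^\ell(s_k)$ satisfies the estimate in (12).

*Step 4: the annihilating polynomial.* Let $\Gamma(s)=\mathcal A_\star s+O(|s|^2)$ be the state of $Z(s)$ after one step. Time invariance of (16) and uniqueness of the fixed point give $Z_{i+1}(s)=Z_i(\Gamma(s))$ near zero. Hence $Z^\ell_i=\mathcal U^iZ_0^\ell$, where $\mathcal U$ composes a polynomial without constant term with $\Gamma$ and truncates at degree $\ell$.

The operator $\mathcal U$ is block triangular with respect to degree. Its $q$th diagonal block is $P\mapsto P\circ\mathcal A_\star$ on homogeneous polynomials of degree $q$.

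Let $a$ be the multiplicity of zero in the minimal polynomial of $\mathcal A_\star$. For $i\ge a$, the entries of $\mathcal A_\star^i$ are combinations of at most $\nu$ sequences $i^t\rho^i$, with $\rho$ a base pole. Products of $q$ such sequences span a shift-invariant space of dimension at most $(q+1)^{\nu-1}$. So the minimal polynomial of the $q$th block has degree at most $a+(q+1)^{\nu-1}$, and its nonzero roots are products of $q$ base poles. The product $\chi_\ell$ of these minimal polynomials, for $1\le q\le\ell$, annihilates $\mathcal U$ and has the required properties. ∎

### E. Instances with prescribed base poles

Choose $\rho_1>\dots>\rho_n>\rho_1^2$ to be reciprocals of primes. By Bertrand's postulate, they can be arbitrarily small. The products $\rho^\alpha=\prod_i\rho_i^{\alpha_i}$ are then distinct. We write $|\alpha|=\sum_i\alpha_i$ and put
$$d(z)=\prod_i(1-\rho_i/z)=\sum_{i=0}^nd_iz^{-i},\qquad\Omega(z)=d(z)d(1/z).$$

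*Step 1: reduction to a scalar sequence.* For (15), the variables
$$\zeta_t=y_t-u_{t-n}=v_t+\sum_{i=1}^nw^i_{t-1-n+i}$$
are i.i.d. with variance $n+1$ and satisfy Assumption 1. The achievable maps are exactly those with $u_t=\sum_kL_k\zeta_{t-k}$ and $L\in\ell_2$.

Give $u$ the index $0$ and $x^i$ the index $i$. There is a matrix $\bar W\succ0$ with $\sum_{i,j}\bar W_{ij}z^{i-j}=\Omega(z)$. Indeed, for small $c$, take the coefficient vector $\tilde d$ of a Fejér–Riesz factor of $\Omega-c$, and set $\bar W=\tilde d\tilde d^\top+cI/(n+1)$. Note that $\bar W_{0n}=d_n$.

The noise $x_t^i-u_{t-i}$ is a partial sum of the terms of $\zeta_{t+n-i}$. It is therefore correlated with $u_{t-j}$ only if $(i,j)=(n,0)$, where the covariance is $nL_0$. Let $\mathcal D$ be causal convolution with $d$, and let $\mathbf 1_0$ be the unit impulse. Up to a constant, the nominal cost with weight $\bar W$ is
$$(n+1)\|\mathcal DL\|^2+2nd_nL_0=(n+1)\|\mathcal DL-a_0\mathbf 1_0\|^2-(n+1)a_0^2,\qquad a_0=-\frac{nd_n}{n+1}\ne0.$$
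Its minimizer is $L^0(z)=a_0/d(z)$. The variable $S^0=\sum_kL_k^0\zeta_k$ has a smooth density $f^0$ by Lemma 3. Fix any $\tau^0$ with $f^0(\tau^0)>0$, and set $\gamma=\mathbb P(S^0>\tau^0)$.

*Step 2: perturbation.* For small $t,\mu\ge0$, let $L$ minimize

$$(n+1)\big(\|\mathcal DL-a_0\mathbf 1_0\|^2-t\|L\|^2\big)+\mu\,\mathrm{CVaR}_\gamma(S),\qquad S=\sum_kL_k\zeta_k. \tag{18}$$

By uniform strong convexity, $L$ is continuous in $(t,\mu)$ and equals $L^0$ at the origin. For fixed $\ell$, Lemma 3 applies uniformly near $L^0$. By dominated convergence in its proof, any fixed number of derivatives of the density $f$ of $S$ vary continuously in the supremum norm. The quantile $\tau$ is also continuous, since $f^0(\tau^0)>0$.

For each small $\mu>0$, the intermediate value theorem thus gives $t=O(\mu)$ with $t=\mu f(\tau)/(2\gamma)$. This choice cancels the linear term of the CVaR gradient. The optimality condition becomes

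$$\mathcal D^\top(\mathcal DL-a_0\mathbf 1_0)=\mu\tilde e,\qquad\tilde e_k=-\frac{\mathbb E[\zeta_k1_{\{S>\tau\}}]-(n+1)f(\tau)L_k}{2\gamma(n+1)}, \tag{19}$$

and $|\tilde e_k|\le ML_k^2$ uniformly in $\mu$.

Fix $\theta\in(\rho_1,\sqrt{\rho_n})$. The entries of $\mathcal D^{-1}\mathcal D^{-\top}$ are $O(\rho_1^{|k-k'|})$. The weighted-norm argument of Appendix D then gives $|L_k|\le M\theta^k$ uniformly for small $\mu$. In particular, $L\to L^0$ in $\ell_1$ as $\mu\to0$. By (19), $d(z)L(z)$ is holomorphic for $|z|>\theta^2$ and equals $a_0+O(\mu)$ on $|z|\ge\rho_n$. So $L$ has a pole at every $\rho_i$.

*Step 3: choice of $D$ and $g$.* Let $\Phi$ be the map determined by $L$, and let $\phi=\Phi^\top G$. Here $Y=X$, and $X\succ0$ because $L_0\ne0$ and $\Phi_1^{xw}=I$. For small $\mu$,
$$W'=\bar W-\Big(t+\frac{\mu\sqrt{\epsilon/\gamma}}{2\|\phi\|}\Big)GG^\top\succ0.$$
If $\epsilon=0$, take $D=W'$. Otherwise, let $E\succ0$ solve $\lambda(E+E^2)=X^{1/2}W'X^{1/2}$. As $\lambda$ increases from $0$ to $\infty$, $\operatorname{tr}E^2$ decreases from $\infty$ to $0$. Choose $\lambda$ with $\operatorname{tr}E^2=\epsilon$, and set
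$$D_\lambda=\lambda X^{-1/2}EX^{-1/2},\qquad D=(D_\lambda^{-1}+X/\lambda)^{-1}.$$
This $\lambda$ satisfies the equation in Proposition 2, and $\nabla_k\mathcal R=2W'\Phi_k$.

Consequently, $\mathcal R+\mu\mathcal C$ and (18) have the same derivative at $\Phi$ along achievable directions. With $g=\mathcal C(\Phi)>0$, we obtain $\Phi^\star=\Phi$ with multiplier $\mu$. The controller $u=0$ is strictly feasible.

*Step 4: poles and residues.* By construction, $W_1+W_2=\bar W$. On the noiseless plant, the stage cost for $\bar W$ differs from $(\sum_id_iu_{t-i})^2$ by a telescoping term. The LQR poles are therefore the $\rho_i$. The filter Riccati equation has the solution $\operatorname{diag}(1,\dots,n)$, with $H=0$.

By Lemma 1, $z^n\prod_i(z-\rho_i)$ annihilates $\mathcal A_\star$. Each $\rho_i$ is a pole and is not a product of the others, so $\nu=n$ and the problem is regular. Step 4 of Appendix D allows us to take
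$$\chi_\ell(z)=z^{n\ell}\prod_{1\le|\alpha|\le\ell}(z-\rho^\alpha).$$
All nonzero poles are thus simple, and (14) is an asymptotic expansion $L_k\sim\sum_{\alpha\ne0}l_\alpha(\rho^\alpha)^k$ with $l_\alpha\ne0$ for $|\alpha|=1$.

Insert this expansion and (8) into (19), and compare the distinct exponentials. In formal variables $y=(y_1,\dots,y_n)$, we obtain

$$V(y):=\sum_\alpha\Omega(\rho^\alpha)l_\alpha y^\alpha=\sum_{q\ge2}m_qU(y)^q,\qquad U(y)=\sum_\alpha l_\alpha y^\alpha. \tag{20}$$

Here $m_q$ is a nonzero constant times the product of $f^{(q-1)}(\tau)$ and the cumulant of $\zeta_0$ of order $q+1$.

### F. Proof of Theorem 8

**Item 1.** Take $(\rho_1,\rho_2)=(1/2,1/3)$. By Cramér's theorem, a sum of independent variables is Gaussian only if every summand is. So $\zeta_0$ has a nonzero cumulant of some order $q+1\ge3$.

There is a point $\tau^0$ where both $f^0$ and $(f^0)^{(q-1)}$ are nonzero. Otherwise this derivative would vanish everywhere, making the density $f^0$ a polynomial. With this $\tau^0$ and small $\mu$, we have $m_q\ne0$. Hence $V\ne0$. Since $\Omega(\rho_i)=0$, the series $U$ contains a monomial of degree at least two.

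Suppose that there are finitely many poles. Then $U$ and $V$ are polynomials, and their Jacobian determinant vanishes by (20). We use a standard Newton polygon argument.

The convex hull of the origin and the exponents of $U$ contains $(1,0)$ and $(0,1)$, and has a vertex $\alpha$ with $|\alpha|\ge2$. Some edge $[\alpha,\alpha']$ avoids the origin. Choose real weights $\omega_1,\omega_2$ under which the points of this edge have weight one and all other points of the polygon have smaller weight.

Let $U^\circ,V^\circ$ be the parts of weight one. Their Jacobian is the top-weight part of the Jacobian of $(U,V)$, so it vanishes. Both satisfy Euler's identity $\sum_i\omega_iy_i\partial_iP=P$. These facts give $U^\circ\nabla V^\circ=V^\circ\nabla U^\circ$. Thus $V^\circ$ is a constant multiple of $U^\circ$, and $\Omega(\rho^\alpha)=\Omega(\rho^{\alpha'})$.

However,
$$\Omega(z)=\tfrac16(z+z^{-1}-\tfrac52)(z+z^{-1}-\tfrac{10}3)$$
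vanishes at $1/2$ and $1/3$, and is positive and strictly decreasing on $(0,1/4]$. We have $\rho^\alpha\le1/4$, while $\rho^{\alpha'}$ is a different point of $\{1/2,1/3\}\cup(0,1/4]$. This is a contradiction.

**Item 2.** *Choice of noise.* Let $v$ be a standardized Beta$(2,1)$ variable. Its density is affine with positive slope on its support, and its third cumulant is nonzero. Let each $w^i$ be $\sqrt{1-\eta^2}$ times a fair sign, plus $\eta$ times an independent centered uniform variable of unit variance. Assumption 1 holds, and $\zeta_0$ has a nonzero third cumulant.

Choose $x_0$ so that $x_0-n$ is interior to the support of $v$ and no integer translate of $x_0$ is an endpoint. For small $\eta$, the sum of $v$ and the $n$ scaled signs has a positive affine density with nonzero slope on a fixed interval $|x-x_0|<2\eta_0$.

The variable $S/L_0$ equals such a sum plus an independent variable bounded by $M\eta+M\sum_{k\ge1}|L_k/L_0|$, where $M$ depends only on $n$. As $\mu\to0$, the last sum tends to $\prod_i(1-\rho_i)^{-1}-1$. Choosing $\eta$, the $\rho_i$, and then $\mu$ small makes the bound less than $\eta_0$. The density of $S/L_0$ is then positive and affine with nonzero slope on $|x-x_0|<\eta_0$. With $\tau^0=a_0x_0$, we obtain $m_2\ne0$ and $m_q=0$ for all $q\ge3$.

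*Residues.* For $|\alpha|\ge2$, equation (20) reads
$$l_\alpha=\frac{m_2}{\Omega(\rho^\alpha)}\sum_{\alpha'+\alpha''=\alpha}l_{\alpha'}l_{\alpha''}.$$
Since $\rho^\alpha<\rho_n$, the prefactor has a constant sign $\varsigma$ and modulus at least $e^{-M|\alpha|}$. Let $\varsigma_i$ be the sign of the coefficient of $y_i$ in $U$. By induction, $l_\alpha$ has sign $\varsigma^{|\alpha|-1}\prod_i\varsigma_i^{\alpha_i}$, and no cancellation occurs in the sum. Keeping one term with $|\alpha'|=1$ at each step gives $|l_\alpha|\ge e^{-M|\alpha|^2}$. Hence every element of $\Lambda$ is a pole.

*Lower bound on $\Delta(r)$.* Consider a feasible stabilizing controller with at most $r$ states. Let $\Pi$ be its closed-loop characteristic polynomial and $\tilde L$ its response from $v$ to $u$. Then $\deg\Pi\le n+r$, and $(\Pi(\sigma)\tilde L)_k=0$ for $k\ge1$.

Let $h$ be the smallest integer such that more than $n+r$ indices satisfy $1\le|\alpha|\le h$. Thus $h=\Theta(r^{1/n})$. The corresponding $\rho^\alpha$ are reciprocals of distinct integers not exceeding $\rho_n^{-h}$, so they are at least $\rho_n^{2h}$ apart. One of them is therefore at distance at least $\rho_n^{2h}/2$ from every root of $\Pi$. Fix this $\alpha$.

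Choose $\ell=O(h)$ with $\ell\ge2h$ and $\theta^{\ell/2}\le\rho_n^{2h}$, and put
$$P(z)=\frac{\Pi(z)\chi_\ell(z)}{z-\rho^\alpha},\qquad\vartheta=P(\sigma)L.$$
The polynomial $P$ has at most $Mh^n$ roots, each at distance at least $e^{-Mh}$ from $\rho^\alpha$. Hence
$$|l_\alpha P(\rho^\alpha)|\ge e^{-Mh^{n+1}}.$$

Regularity gives $b_\ell\le e^{M\ell}$. For $k\ge Mh$, estimate (13) with $\chi=\Pi\chi_\ell$ yields
$$|\vartheta_{k+1}-\rho^\alpha\vartheta_k|\le e^{Mh^n}\rho_n^{2hk}.$$
Every other pole is either a root of $P$ or smaller than $\theta^\ell<\rho^\alpha$. So $(\rho^\alpha)^{-k}\vartheta_k\to l_\alpha P(\rho^\alpha)$ by (14). Summing the increments and using $\rho^\alpha\ge\rho_n^h$ gives
$$|(\rho^\alpha)^{-k}\vartheta_k-l_\alpha P(\rho^\alpha)|\le2e^{Mh^n}\rho_n^{h(k-1)}.$$

Take $k$ to be a sufficiently large fixed multiple of $h^n$. The right side is then at most $\frac12|l_\alpha P(\rho^\alpha)|$, so $|\vartheta_k|\ge e^{-Mh^{n+1}}$. On the other hand,
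$$|\vartheta_k|=|(P(\sigma)(L-\tilde L))_k|\le2^{\deg P}\|L-\tilde L\|.$$
Thus $\|L-\tilde L\|\ge e^{-Mh^{n+1}}$, and (7) gives $\Delta(r)\ge\exp(-Mr^{1+1/n})$. Theorem 6 supplies the matching upper bound. ∎
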